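# Quantile Support Basis: Fast Attention Without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens takes quadratic time when computed directly. In head dimension $d=\Theta(\log n)$, the known fast algorithms with inverse-polynomial error restrict the size of the entries. Alman and Song assume bounded entries, and Aliakbarpour, Braverman, Yin and Zhang assume independent sub-Gaussian entries.

We show that no restriction on size is needed when the coordinates of a key are weakly dependent. Suppose the keys are drawn from a product distribution or, more generally, from one whose density with respect to a product measure changes by at most a constant factor $\Lambda$ when one coordinate changes. The marginals are arbitrary and unknown. Then attention and its gradients can be computed to inverse-polynomial error in time $n^{2-\Omega(1)}$, for **arbitrary queries and at every temperature**. At the usual scalings, if the queries also have independent entries, the time falls to $n^{1+o(1)}$ for all fixed entry distributions, including those with no finite moments.

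Under the Orthogonal Vectors Conjecture, the optimal exponent tends to $2$ as $\Lambda$ grows, even when every key entry is exactly standard Gaussian. So the distribution of individual entries does not determine whether attention is sub-quadratic.

## 1 Introduction

Large language models rely on softmax attention, which compares each of $n$ queries with each of $n$ keys. The resulting quadratic cost limits the context length. Under standard conjectures it cannot be avoided in the worst case, so a fast algorithm has to use some property of its input.

Aliakbarpour, Braverman, Yin and Zhang [ABYZ25] propose light tails as that property. They observe that histograms of query and key entries look sub-Gaussian, and they design an algorithm for independent sub-Gaussian entries. This paper separates the two halves of that assumption. We remove the tail condition, weaken the independence condition, and show that the weakened condition cannot be dropped.

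**Organization.** Section 1.1 defines the problem and reviews earlier algorithms. Section 1.2 states the results.

### 1.1 Problem Setup and Prior Approaches

**Definition 1.1 (Approximate attention).** Given $Q,K,V\in\mathbb R^{n\times d}$ and a scale $\lambda>0$, let $A=\exp(\lambda QK^\top)$ entrywise and $D=\mathrm{diag}(A\mathbf 1_n)$. A matrix $P$ has *error* $\epsilon$ if
$$\|P-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty .$$

Transformers use $\lambda=1/\sqrt d$, and much of the theory uses $\lambda=1/d$. For $\epsilon=1/\mathrm{poly}(n)$, the following is known.

- **Bounded entries.** For $d=O(\log n)$, $\lambda=1/d$ and entries of size $o(\sqrt{\log n})$, time $n^{1+o(1)}$ suffices [AS23].
- **Sub-Gaussian entries.** For the same $d$ and $\lambda$, time $O(n^{1+\alpha}d)$ suffices if $Q$ and $K$ have $O(n^\alpha)$ large entries in total [ABYZ25]. Sub-Gaussian tails give $\alpha<1$. The assumption-free variant in that paper has an error bound containing $\exp(3B^2)$, where $B$ is the largest entry.
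- **Arbitrary entries.** For fixed $d\ge2$, time $\widetilde O(n^{2-2/(\lfloor d/2\rfloor+1)})$ suffices [HC26], improving on [GHS+25]. For $d=\omega(1)$, the Orthogonal Vectors Conjecture (OVC) forces time $n^{2-o(1)}$ [SXY26].

The second result needs almost every row to be free of large entries. This fails for sufficiently heavy tails, and it fails for Gaussian entries at low temperature. We therefore ask:

> *Which entry distributions allow fast and accurate attention?*

### 1.2 Our Results

All of them do, provided the coordinates of a key are not too dependent.

**Definition 1.2 (Bounded dependence).** A distribution on $\mathbb R^d$ is *$\Lambda$-dependent* if it has a density $f$ with respect to some product probability measure $\mu_1\otimes\dots\otimes\mu_d$ such that $f(x)\le\Lambda f(x')$ whenever $x$ and $x'$ differ in one coordinate.

The $\mu_l$ are unrestricted. They may have atoms or heavy tails, and they may vary with $l$ and $n$. Examples with constant $\Lambda$ include:

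- every product distribution;
- Markov random fields with bounded degree and bounded pair potentials;
- any random vector in $[-B,B]^d$ plus independent standard Laplace noise, with $\Lambda=e^{2B}$;
- any mixture of $\Lambda$-dependent laws over a common product measure.

**Contribution 1: Every marginal, every query, every temperature.**

**Theorem 1.3 (Informal version of Theorem F.1).** *Let $d=O(\log n)$, and let the keys be i.i.d. from a $\Lambda$-dependent law with $\Lambda=O(1)$. With high probability, after $O(n^{1.01})$ preprocessing, the attention output of every query $q\in\mathbb R^d$ can be computed with error $1/\mathrm{poly}(n)$ in time $n^{1-\Omega(1)}$.*

The queries may be chosen after seeing the keys, and the algorithm does not know the law. Its output is accurate on every input, since the assumption is used only to bound the time. The resulting $n^{2-\Omega(1)}$ bound for $n$ queries extends to gradients and to causal attention (Corollary F.4).

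**Contribution 2: Almost linear time with no moment assumption.**

**Theorem 1.4 (Informal version of Corollary F.3).** *Let $d=O(\log n)$ and $\lambda=o(1)$. If $Q$ and $K$ each have i.i.d. entries from any fixed distribution, then with high probability attention can be computed with error $1/\mathrm{poly}(n)$ in time $n^{1+o(1)}$.*

For identically distributed keys, this improves the main theorem of [ABYZ25] in three respects. The tails are arbitrary, the standard scale $1/\sqrt d$ is allowed, and the time is almost linear. For $d=o(\log n)$, almost linear time holds under the hypotheses of Theorem 1.3 alone.

**Contribution 3: Both remaining hypotheses are needed.**

**Theorem 1.5 (Informal version of Theorem G.3).** *Assume OVC. For any fixed $c>0$ and $d\le c\log n$, the optimal exponent tends to $2$ as $\Lambda\to\infty$, even if every key entry is distributed as $\mathcal N(0,1)$. For any fixed $\Lambda>1$, it tends to $2$ as $c\to\infty$.*

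Thus heavy-tailed keys can be easy, while keys with perfectly Gaussian histograms can be hard.

These results are asymptotic, and the saving in Theorem 1.3 is small. We do not claim a practical speedup, or that trained models satisfy Definition 1.2.

**Notation.** Logarithms are natural and $L=\log n$. The notation $\widetilde O$ hides powers of $L$, and $\|\cdot\|_\infty$ is the largest absolute entry. The rows of $K$ and $V$ are $k_j$ and $v_j$. We absorb $\lambda$ into the query $q$ and write $S_j=\langle q,k_j\rangle$ and $M=\max_jS_j$.

**Roadmap.** Section 2 discusses related work and Section 3 explains the ideas. The appendix contains the full proofs.

## 2 Related Work

**Polynomial methods for attention.** Alman and Song [AS23, AS24] replace the exponential by a polynomial, for inference and for gradients. The support basis of [ABYZ25] splits the attention matrix into parts with disjoint supports and treats each part separately. That paper also applies Birgé-style geometric buckets [Bir87] to entry magnitudes. We use both ideas, but we bucket ranks. The idea of discarding keys far below the row maximum and summing monomials by range searching is due to Gupta et al. [GHS+25]. They use halfspace ranges, whose cost becomes almost linear once $d$ is unbounded.

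**Other algorithms and lower bounds.** KDEformer [ZHDK23], HyperAttention [HJK+24] and WildCat [SM26] have guarantees that depend on norms or other parameters of the input. Haverbeck et al. [HAP+26] extend worst-case hardness to every nontrivial error. Our lower bounds start from Rubinstein's gap instances [Rub18] and use the Chinese remainder encoding of Williams [Wil18] and Chen [Che18].

**Geometric tools.** Lemma B.3 is related to the fact that few points with independent coordinates are Pareto-optimal in low dimension [BKST78]. Lemma D.2 follows the strategy of splitting a data set into pseudo-random parts [AR15, AJZ26], and it searches blocks of coordinates separately, in the spirit of [Fag99].

## 3 Technique Overview

### 3.1 Limitations of Magnitude Thresholds

A polynomial of small degree approximates $e^x$ only on an interval of length about $\rho L$, for a small constant $\rho$. With unbounded entries, the scores span a far longer interval. The keys that matter lie in a halfspace near the top score, and we cannot afford general halfspace searching. Our aim is to replace that halfspace by a few axis-parallel boxes, each constraining only a small fraction of the coordinates.

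### 3.2 Quantile Support Basis

**Divide: bucket by rank.** In each column, call the top and bottom $p$-fractions *outliers*, and split them into buckets whose sizes halve toward the extremes. The remaining entries form one central bucket. Keys with the same bucket in every column form a *cell*. Most keys have few outliers, whatever their values, so few cells hold most of the keys.

The main observation is that the corners of a large cell are dominated by actual keys. The region just beyond a corner has probability comparable to that of the cell, so it contains a sample. A key far below the corner is therefore far below the maximum and can be ignored. The remaining keys lie in a small simplex at the corner, and few boxes cover it. The argument uses only ranks, which is why tails play no role.

**Conquer: one polynomial per piece.** The boxes control the outlier coordinates and the most influential coordinates of the query. Each other coordinate changes the score by at most some amount $\sigma$. We group the keys in advance so that the total contribution of these coordinates is nearly constant on each group, apart from a short list of exceptions.

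If $\sigma$ is below a large constant, the scores in each piece lie in a short interval and one polynomial handles the piece. If $\sigma$ is larger, the query has $\Omega(L)$ influential coordinates. A typical key could then be improved greatly by changing a few coordinates, so only $n^{1-\Omega(1)}$ keys are near the maximum. We list those keys and treat them exactly.

---

# Appendix

**Roadmap.** Appendix A collects tools. Appendices B and C prove the two facts about random keys, and Appendix D proves the grouping lemma. Appendix E gives the algorithm, Appendix F the main results, and Appendix G the lower bounds.

## A Preliminaries

### A.1 Conventions

In Appendices A–F, fix constants $c,C,\Lambda\ge1$, let $d\le cL$, and let $n$ be large. The target error is $n^{-C}$. Appending zero columns preserves $\Lambda$-dependence, so we assume $d=\lceil cL\rceil\le2cL$.

We count arithmetic operations, comparisons and exponentials. For $b$-bit fixed-point inputs, the discrete choices below are exact rational comparisons. After a common offset is subtracted from the exponents, all numbers have magnitude at most $2^{\mathrm{poly}(b,L)}$. The bit complexity is therefore larger by a factor $\mathrm{poly}(b,L)$.

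The algorithm has a parameter $p\in[1/L,1/4]$ and positive integer parameters $s,h$ with $u:=s+h\le L$. We write $\Phi$ for any quantity bounded by
$$L^{O(1)}(2L/u)^{O(u)},$$
with constants depending only on $c$ and $\Lambda$. If $u\le\vartheta L$ with $\vartheta\le1/2$, then $\Phi=\widetilde O(n^{O(\vartheta\log(1/\vartheta))})$. Put $t=L^3$ and $\ell_0=\lceil\log_2n\rceil$.

### A.2 Latent Ranks

Let $F_l$ be the quantile function of $\mu_l$. Let $\mathbb P$ be the law on $(0,1)^d$ with density $z\mapsto f(F_1(z_1),\dots,F_d(z_d))$. We may generate the keys as $K_{jl}=F_l(U_{jl})$, where $U_1,\dots,U_n$ are i.i.d. from $\mathbb P$.

Given $K$, the latent variables of tied entries are independent and uniform on a common interval. Sorting a column of $K$ with random tie-breaking is therefore equivalent to sorting that column of $U$, and we identify the two orders.

**Fact A.1.** *Replacing one side $J$ of a box in $(0,1)^d$ by an interval $J'$ multiplies its probability by at least $|J'|/(\Lambda|J|)$. Given the other coordinates, coordinate $l$ lies in $J$ with probability between $|J|/\Lambda$ and $\Lambda|J|$.*

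*Proof.* On each axis-parallel line, the density varies by a factor of at most $\Lambda$. ∎

For $Z\subseteq(0,1)^d$, let $N(Z)=|\{j:U_j\in Z\}|$.

**Fact A.2.** *With probability at least $1-4e^{-L^2}$, the following event $\mathcal G$ holds. For every axis-parallel box $Z$, and for the preimage $Z$ of every open halfspace of key space,*
$$N(Z)\le2n\mathbb P(Z)+t\qquad\text{and}\qquad n\mathbb P(Z)\le2N(Z)+t .$$

*Proof.* For a class of VC dimension $v$, put $\tau_0=4(v\log(2n+1)+\log(4/\beta))$. The relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1] state that
$$n\mathbb P-N\le\sqrt{\tau_0\,n\mathbb P}\qquad\text{and}\qquad N-n\mathbb P\le\sqrt{\tau_0N}$$
each hold over the whole class with probability at least $1-\beta$. Both of our classes have $v\le2d$. With $\beta=e^{-L^2}$ we get $\tau_0\le t$. Now use $\sqrt{xy}\le(x+y)/2$. ∎

The event $\mathcal G$ does not depend on the query or on the parameters.

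### A.3 Polynomials and Range Trees

For $\gamma\in(0,1/2]$, put
$$g=\lceil\gamma L\rceil,\qquad\rho=\gamma e^{-1-(C+4)/\gamma},\qquad N_\gamma=\binom{d+g}{g}=\widetilde O\big(n^{O(\gamma\log(1/\gamma))}\big).$$
Let $T_g$ be the degree-$g$ Taylor polynomial of $e^x$ at $0$.

**Fact A.3.** *If $|x|\le\rho L$, then $|T_g(x)-e^x|\le n^{-C-2}e^x$.*

*Proof.* The relative error is at most $e^{2|x|}|x|^{g+1}/(g+1)!\le n^2(e\rho/\gamma)^{\gamma L}=n^{-C-2}$. ∎

**Fact A.4 (Range trees [Ben80, Mon80]).** *Given $n'\le n$ points in at most $u$ dimensions, one can build in time $n'\Phi$ a family of canonical subsets of total size $n'\Phi$. The points in any axis-parallel box form a disjoint union of $\Phi$ canonical subsets, which can be found in time $\Phi$.*

*Proof.* Sort by the first coordinate and form the dyadic blocks of this order at levels $0,\dots,\ell_0$. A block at level $i$ has at most $2^i$ points. Recurse inside it on the next coordinate, using levels $0,\dots,i$.

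The final blocks are indexed by non-increasing sequences of levels, and there are at most $\binom{\ell_0+u}{u}\le\Phi$ such sequences. For each sequence, a point lies in one block. An interval uses at most two blocks per level, so a box uses at most $2^u$ blocks per sequence. ∎

## B Quantile Buckets and Covered Cells

**Definition B.1 (Buckets and cells).** Define $a_{jl}\in\mathbb Z$ as follows.

- If the rank of $K_{jl}$ from the top of its column lies in $(pn2^{-i},pn2^{1-i}]$ for some $i\ge1$, set $a_{jl}=i$.
- If its rank from the bottom lies in that range, set $a_{jl}=-i$.
- Otherwise set $a_{jl}=0$ and call the entry *central*.

Let $[m_l,m_l+w_l]$ be the smallest interval containing the central entries of column $l$. A *cell* is the set of keys with a given pattern $a\in\mathbb Z^d$. A pattern is *admissible* if $|\mathrm{supp}(a)|\le s$ and $\|a\|_1\le\ell_0$.

There are at most $\binom ds2^s\binom{\ell_0+s}{s}\le\Phi$ admissible patterns.

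**Definition B.2 (Covered cell).** Consider a nonempty cell with pattern $a$ and bounding box $\prod_l[\alpha_l,\beta_l]$. It is *covered* if $a$ is admissible and the following holds. For every $H\supseteq\mathrm{supp}(a)$ with $|H\setminus\mathrm{supp}(a)|\le h$ and every $e\in\{+,-\}^H$, some key $k^*$ in the data set satisfies:

- $k^*_l\ge\beta_l$ for $l\in H$ with $e_l=+$;
- $k^*_l\le\alpha_l$ for $l\in H$ with $e_l=-$;
- $k^*_l\in[\alpha_l,\beta_l]$ for $l\notin H$.

Let $E_0$ be the set of keys outside the covered cells. It can be computed in time $n\Phi$ by trying every admissible pattern and every $H$, $e$ and $k^*$.

**Lemma B.3 (Few keys are uncovered).** *On $\mathcal G$,*
$$|E_0|\le\Phi\,p^{-h}+2n\,(30c\Lambda^2pL/s)^s .$$

*Proof.* **Part 1: large admissible cells are covered.** Take an admissible cell with $N>4tp^{-h}(24\Lambda^3)^u$ keys. Let $Z=\prod_lJ_l$ be the bounding box of their latent vectors. Then $\mathbb P(Z)\ge(N-t)/(2n)\ge N/(4n)$.

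Fix $H$ and $e$. For $l\in H$, let $J_l'$ be the part of $(0,1)$ strictly beyond $J_l$ in direction $e_l$. Let $b_l\ge N$ be the size of bucket $a_l$ in column $l$. Put $\pi_l=p$ if $a_l=0$, and $\pi_l=1$ otherwise.

At most $b_l$ latent entries of column $l$ lie in $J_l$. At least $\pi_lb_l/2$ lie in $J_l'$, as we see by counting the entries beyond the bucket:

- If $a_l=0$, there are $\lfloor pn\rfloor\ge pb_l/2$ of them.
- If $a_l$ has sign $e_l$, put $x=pn2^{-|a_l|}$. Then $b_l=\lfloor2x\rfloor-\lfloor x\rfloor$, and there are $\lfloor x\rfloor\ge b_l-1\ge b_l/2$ of them.
- If $a_l$ has the opposite sign, there are at least $n-pn\ge b_l$ of them.

Since $\pi_lb_l\ge4t$, Facts A.1 and A.2 give
$$|J_l|\le\frac{3\Lambda b_l}{n}\qquad\text{and}\qquad|J_l'|\ge\frac{\pi_lb_l}{8\Lambda n}.$$
Replace $J_l$ by $J_l'$ for each $l\in H$ in turn. By Fact A.1, each replacement multiplies the probability by at least $\pi_l/(24\Lambda^3)$. The final box $Z'$ therefore satisfies
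$$n\mathbb P(Z')\ge\tfrac14Np^h(24\Lambda^3)^{-u}>t .$$
By Fact A.2, $Z'$ contains a sample. Each $F_l$ is non-decreasing, so that sample is a valid $k^*$.

It follows that uncovered admissible cells contain at most $\Phi p^{-h}$ keys in total.

**Part 2: few keys have inadmissible patterns.** At most $4td$ keys have an entry with $pn2^{-|a_{jl}|}<t$. Set them aside.

For $i\ge1$ with $pn2^{-i}\ge t$, let $J_{l,\pm i}$ be the smallest interval containing all $U_{jl}$ with $\pm a_{jl}\ge i$. It contains at most $pn2^{1-i}$ samples, so its length is at most $5\Lambda p2^{-i}$. Hence the box $Z_a=\{z:z_l\in J_{l,a_l}\text{ for all }l\in\mathrm{supp}(a)\}$ satisfies
$$\mathbb P(Z_a)\le\prod_{l\in\mathrm{supp}(a)}5\Lambda^2p\,2^{-|a_l|}.$$

A key with more than $s$ outliers lies in $Z_a$ for some $a\in\{0,\pm1\}^d$ with $s$ nonzero entries. By Fact A.2, the number of such keys is at most
$$\binom ds2^s\Big(2n(5\Lambda^2p/2)^s+t\Big)\le2n(30c\Lambda^2pL/s)^s+\Phi .$$

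Any other inadmissible key has at most $s$ outliers and a pattern of $\ell_1$-norm above $\ell_0$. Decreasing the absolute values of its pattern shows that it lies in $Z_a$ for an admissible $a$ with $\|a\|_1=\ell_0$. Such a box has probability at most $(5\Lambda^2)^s/n$. These boxes therefore contain $\Phi$ keys in total. ∎

## C Few Keys Lie Near the Maximum

**Lemma C.1.** *On $\mathcal G$, the following holds for all $q\in\mathbb R^d$ and $\sigma>0$. Suppose $|q_l|w_l\ge\sigma$ for all $l$ in a set $H'$ of size $h$, and put $m=\lfloor hp/(16\Lambda^2)\rfloor$. Then*
$$|\{j:S_j>M-\sigma m\}|\le2n\,e^{-hp/(64\Lambda^2)}+3t(2\Lambda)^h .$$

*Proof.* In each column, $\lfloor pn\rfloor$ latent entries lie above the central bucket, and as many lie below it. By Facts A.1 and A.2, each of these two end intervals has length at least $p'=p/(8\Lambda)$. So for each $l\in H'$ there are intervals $J_l^-$ and $J_l^+$ of length exactly $p'$ such that
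$$q_lF_l(z^+)-q_lF_l(z^-)\ge\sigma\qquad\text{for all }z^-\in J_l^-,\ z^+\in J_l^+ .$$

Write $S(z)=\sum_lq_lF_l(z_l)$, and let $Z=\{S>M-\sigma m\}$ and $Z'=\{S>M\}$. No sample lies in $Z'$, so $\mathbb P(Z')\le t/n$.

For $I\subseteq H'$ of size $m$, let $Z_I$ be the set of $z\in Z$ with $z_l\in J_l^-$ for all $l\in I$. Translating $J_l^-$ to $J_l^+$ in these coordinates maps $Z_I$ into $Z'$. The translation preserves volume and changes the density by a factor of at most $\Lambda^m$. Thus $\mathbb P(Z_I)\le\Lambda^mt/n$.

A point of $Z$ outside every $Z_I$ has $z_l\in J_l^-$ for fewer than $m$ indices $l\in H'$. By Fact A.1, the number of such indices under $\mathbb P$ stochastically dominates $\mathrm{Bin}(h,p'/\Lambda)$, whose mean is at least $2m$. The Chernoff bound now gives
$$\mathbb P(Z)\le e^{-hp/(64\Lambda^2)}+2^h\Lambda^mt/n .$$
Apply Fact A.2 to $Z$. ∎

## D Grouping the Central Entries

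This appendix uses no randomness. We will apply it to the normalized keys $x_j\in[0,1]^d$, where $x_{jl}=(K_{jl}-m_l)/w_l$ if the entry is central and $w_l>0$, and $x_{jl}=0$ otherwise.

**Definition D.1.** A *$\tau$-grouping* consists of disjoint groups $G\subseteq[n]$ with centers $o_G\in\mathbb R^d$, together with a listing procedure. Given $y\in[-1,1]^d$, the procedure lists a set $E_y$ that contains all ungrouped indices and satisfies
$$|\langle y,x_j-o_G\rangle|\le\tau d\qquad\text{for all }G\text{ and all }j\in G\setminus E_y .$$

The *trivial grouping* has one group, center $0$ and $E_y=\emptyset$. It is a $1$-grouping.

**Lemma D.2.** *For all constants $\tau,\kappa\in(0,1)$ there is $\delta>0$ such that any $n$ points in $[0,1]^d$ have a $\tau$-grouping with at most $n^\kappa$ groups. It can be built in time $\widetilde O(n^{1+2\kappa})$, and it lists $E_y$ in time $\widetilde O(n^{1-\delta})$.*

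*Proof.* Put $\theta=1/\lceil3/\tau\rceil$. Split $[d]$ into $r$ blocks of size at most $b=\lceil d/r\rceil$. A *test* is a vector supported on one block, with entries in $\theta\mathbb Z\cap[-1,1]$. Choose the constant $r$ so that the number of tests, at most $r(3/\theta)^b$, is at most $n^\kappa$. Put $\delta=\kappa/(1+r/\theta^2)$.

While more than $n^{1-\delta}$ points are ungrouped, form a new group as follows.

1. Let $G$ be the set of ungrouped points, and let $o=0$.
2. Say that $j$ *violates* a test $y$ if $\langle y,x_j-o\rangle>\theta b$. While some test $y$ has more than $n^{-\delta}|G|$ violators in $G$, replace $G$ by those violators and then replace $o$ by $o+\theta y$.
3. Output $G$ with center $o$, and store its list of violators for each test.

Every point that survives an update satisfies
$$\|x_j-o-\theta y\|_2^2<\|x_j-o\|_2^2-2\theta^2b+\theta^2b .$$
Squared distances start at no more than $d$, so there are at most $d/(\theta^2b)\le r/\theta^2$ updates. Each group therefore has at least $n^{1-\delta(1+r/\theta^2)}=n^{1-\kappa}$ points, all within distance $\sqrt d$ of its center. This bounds the number of groups and the construction time.

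Given $y$, round it to $y'$ with entries in $\theta\mathbb Z\cap[-1,1]$. The restrictions of $\pm y'$ to the blocks are $2r$ tests. Let $E_y$ consist of their stored violators and the ungrouped points, so that $|E_y|\le(2r+1)n^{1-\delta}$. For $j\in G\setminus E_y$,
$$|\langle y,x_j-o_G\rangle|\le r\theta b+\|y-y'\|_2\sqrt d\le3\theta d\le\tau d .\qquad∎$$

## E Attention via the Quantile Support Basis

Besides $p,s,h$, the algorithm uses $\gamma$ from Appendix A.3, a resolution $\eta\in(0,1)$, and a $\tau$-grouping with $\Gamma$ groups.

### E.1 The Algorithm

**Preprocessing.** Compute the cells, the set $E_0$ and the grouping. Consider each $h$-subset $H'\subseteq[d]$, each covered cell $X$ with pattern $a$, and each group $G$. Build a range tree for $X\cap G$ on the coordinates $H'\cup\mathrm{supp}(a)$. For each canonical subset, store the moments $\sum_jk_j^{\,\iota}\,(1,v_j)$ for all multi-indices $\iota\in\mathbb Z_{\ge0}^d$ of degree at most $g$.

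**Query.** Given $q$, perform the following steps.

1. Let $H_q$ consist of the $h$ coordinates with the largest $|q_l|w_l$. Put
$$\sigma=\max_{l\notin H_q}|q_l|w_l,\quad W=(C+2)L,\quad Y=\sigma d+W,\quad\Delta=\eta Y/u,\quad R=\eta Y+\tau\sigma d .$$
Set $y_l=q_lw_l/\sigma$ for $l\notin H_q$ and $y_l=0$ for $l\in H_q$, with $y=0$ if $\sigma=0$. Let $E=E_0\cup E_y$.

2. Consider each covered cell $X$, with pattern $a$ and bounding box $\prod_l[\alpha_l,\beta_l]$. Put $H=H_q\cup\mathrm{supp}(a)$. For $l\in H$, let $b_l=\beta_l$ if $q_l\ge0$, and $b_l=\alpha_l$ otherwise. The *deficit* of a key $j\in X$ in coordinate $l$ is $\phi_{jl}=q_l(b_l-K_{jl})\ge0$.

3. For each such $X$, each group $G$, and each $z\in\mathbb Z_{\ge0}^H$ with $\|z\|_1\le u/\eta$, define the *piece*
$$I=\{j\in(X\cap G)\setminus E:\ \lfloor\phi_{jl}/\Delta\rfloor=z_l\text{ for all }l\in H\}$$
and its reference score
$$S_I=\sum_{l\in H}q_lb_l-\Delta\|z\|_1+\sum_{l\notin H}q_lm_l+\sigma\langle y,o_G\rangle .$$
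Ignore empty pieces.

4. Give each $j\in E$ the weight $\omega_j=e^{S_j}$. Then use one of two branches.
   - **Polynomial branch ($R\le\rho L$).** Each key $j$ in a piece $I$ implicitly receives $\omega_j=e^{S_I}T_g(S_j-S_I)$.
   - **Listing branch ($R>\rho L$).** Let $\widehat M$ be the largest of the numbers $S_j$ for $j\in E$ and $S_I-R$ for pieces $I$. List every piece with $S_I+R\ge\widehat M-W$, and give its keys the weights $\omega_j=e^{S_j}$.

5. All other keys have weight $0$. Return $\sum_j\omega_jv_j/\sum_j\omega_j$.

The pieces are disjoint. Together with $E$, they play the role of a support basis for one row of the attention matrix.

### E.2 Analysis

**Lemma E.1.** *For every input, each key $j$ in a piece $I$ satisfies $|S_j-S_I|\le R$. Each key that lies in neither $E$ nor a piece satisfies $S_j<M-W$.*

*Proof.* Let $j\in X$. We have $y_l=0$ on $H_q$ and $x_{jl}=0$ on $\mathrm{supp}(a)$. Therefore
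$$S_j=\sum_{l\in H}q_lb_l-\sum_{l\in H}\phi_{jl}+\sum_{l\notin H}q_lm_l+\sigma\langle y,x_j\rangle .$$
For $j\in I$, the total deficit is within $u\Delta=\eta Y$ of $\Delta\|z\|_1$. The last term is within $\tau\sigma d$ of $\sigma\langle y,o_G\rangle$. This proves the first claim.

A key outside $E$ belongs to a covered cell and to a group. If it lies in no piece, its total deficit exceeds $\Delta u/\eta=Y$. Take $k^*$ from Definition B.2, with $e_l=+$ exactly when $q_l\ge0$. For $l\in H$ we have $q_lk_l^*\ge q_lb_l$. For $l\notin H$, both $k_l^*$ and $K_{jl}$ lie in $[m_l,m_l+w_l]$, so $|q_l(k_l^*-K_{jl})|\le\sigma$. Hence
$$M\ge\langle q,k^*\rangle>S_j+Y-\sigma d=S_j+W .\qquad∎$$

**Lemma E.2.** *For every input, the weights are nonnegative and do not depend on $V$. They satisfy*
$$\sum_j|\omega_j-e^{S_j}|\le2n^{-C-1}\sum_je^{S_j},\tag{1}$$
*and the normalized weights are within $n^{-C}$ of the softmax distribution in $\ell_1$.*

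*Apart from the cost of the grouping, preprocessing takes time $n\Phi N_\gamma$, and a query takes time*
$$\Gamma\,\Phi\,\eta^{-u}N_\gamma+\widetilde O(|E|+N_{\rm top}).$$
*Here $N_{\rm top}=0$ in the polynomial branch, and $N_{\rm top}=|\{j:S_j\ge M-W-4R\}|$ in the listing branch.*

*Proof.* **Proof of correctness.** By Lemma E.1, a maximizing key lies in $E$ or in a piece, so $\widehat M\le M\le\widehat M+2R$. In particular, keys in unlisted pieces have $S_j<M-W$.

So in both branches, the true weights of the omitted keys sum to at most $ne^{M-W}=n^{-C-1}e^M$. Every other weight is exact, or has relative error at most $n^{-C-2}$ by Fact A.3. This gives (1). Normalizing at most doubles the relative $\ell_1$ error.

**Proof of running time.** There are $\binom dh\le\Phi$ choices of $H'$, and for each one the sets $X\cap G$ are disjoint. Fact A.4 gives the preprocessing bound.

A query considers $\Phi$ cells, $\Gamma$ groups, and at most $\binom{\lfloor u/\eta\rfloor+u}{u}\le(2e/\eta)^u$ vectors $z$. Before $E$ is removed, a piece is a box in the coordinates $H$, so the range tree returns its moments in time $\Phi N_\gamma$.

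The function $k\mapsto T_g(\langle q,k\rangle-S_I)$ is a polynomial of degree at most $g$. The moments therefore give the number of keys in the box and the sum of $T_g(S_j-S_I)(1,v_j)$ over it. For each $j\in E$, we locate its box, if it has one, and subtract its terms in time $\widetilde O(1)$. This yields the size and the polynomial sum of every piece.

Finally, every key in a listed piece satisfies $S_j\ge\widehat M-W-2R\ge M-W-4R$. ∎

## F Main Results

### F.1 Arbitrary Queries at Every Temperature

**Theorem F.1.** *For all $c,C,\Lambda\ge1$ and $\kappa\in(0,1/2]$, there is $\delta>0$ and a data structure with the following properties for $d\le c\log n$.*

1. *It preprocesses any $K,V\in\mathbb R^{n\times d}$ in time $O(n^{1+\kappa})$ and answers any query $q\in\mathbb R^d$ with error $n^{-C}$.*
2. *If the keys are i.i.d. from a $\Lambda$-dependent law, then with probability $1-n^{-\omega(1)}$ every query takes time $O(n^{1-\delta})$.*

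*In particular, for such keys and arbitrary $Q,V,\lambda$, attention takes time $n^{2-\Omega(1)}$.*

*Proof.* Correctness is Lemma E.2, so it remains to choose the parameters and bound the time.

Fix $\gamma$ with $N_\gamma\le n^{\kappa/4}$. This fixes $\rho$. Put $c_1=8c(C+2)/\rho+32c$. For a small constant $p$, set
$$s=h=\lceil\sqrt p\,L\rceil,\qquad\eta=\tau=p^2 .$$
Each of $\Phi$, $\eta^{-u}$, $p^{-h}$ and $(2\Lambda)^h$ is $\widetilde O(n^{O(\sqrt p\log(1/p))})$. Choose $p$ so small that their product is at most $n^{\kappa/4}$ and
$$30c\Lambda^2\sqrt p\le1/e,\qquad p^2(C+2)\le\rho/2,\qquad c_1p^2<p^{3/2}/(32\Lambda^2).\tag{2}$$
Use the grouping of Lemma D.2, with $\kappa/4$ in place of $\kappa$. Preprocessing then takes time $O(n^{1+\kappa})$, and the first term of the query bound is at most $n^{3\kappa/4}$.

Now assume $\mathcal G$. Lemma B.3 and (2) give $|E_0|\le n^{\kappa/4}+2n^{1-\sqrt p}$. Lemma D.2 lists $E_y$ in time $n^{1-\Omega(1)}$.

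It remains to bound $N_{\rm top}$ in the listing branch. There $R=2\eta\sigma d+\eta W$ and $R>\rho L\ge2\eta W$, so
$$\rho L<R<4\eta\sigma d\le8c\eta\sigma L .$$
This implies $W<8c(C+2)\eta\sigma L/\rho$. By (2), for large $n$,
$$W+4R<c_1\eta\sigma L<\sigma\lfloor hp/(16\Lambda^2)\rfloor .$$
Every $l\in H_q$ has $|q_l|w_l\ge\sigma>0$. Lemma C.1 therefore gives
$$N_{\rm top}\le2n^{1-p^{3/2}/(64\Lambda^2)}+3t\,n^{\kappa/4}.\qquad∎$$

### F.2 Almost Linear Time

Call a query *$\xi$-sparse* if at most $\xi L$ coordinates satisfy $|q_l|w_l>\xi$, where the widths $w_l$ are computed with $p=\xi$. Those coordinates may be arbitrarily large.

**Theorem F.2.** *For all $c,C,\Lambda\ge1$, there are $\xi_0>0$ and a function $\varepsilon(\xi)$ tending to $0$ as $\xi\to0$ such that the following holds on $\mathcal G$. For every $\xi\in[1/L,\xi_0]$, after $\widetilde O(n^{1+\varepsilon(\xi)})$ preprocessing, every $\xi$-sparse query is answered with error $n^{-C}$ in time $\widetilde O(n^{\varepsilon(\xi)})$.*

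*Proof.* Use the trivial grouping and set
$$p=\xi,\qquad h=\lceil\xi L\rceil,\qquad\eta=1/\log(1/\xi),\qquad s=\lceil4\eta L\rceil .$$
Then $u=O(\eta L)$, so $\Phi\eta^{-u}=\widetilde O(n^{O(\eta\log(1/\eta))})$. Also $p^{-h}\le n^{2\xi\log(1/\xi)}$. For small $\xi$ we have $30c\Lambda^2pL/s\le\sqrt\xi$, so the second term in Lemma B.3 is at most $2n\xi^{s/2}\le2/n$.

A $\xi$-sparse query has $\sigma\le\xi$, and hence $R=O(\eta L)$. We can therefore choose $\gamma=\gamma(\xi)$ tending to $0$ slowly enough that $R\le\rho L$. Such a query uses the polynomial branch. In Lemma E.2, the exponents of $\Phi$, $\eta^{-u}$, $N_\gamma$ and $|E|$ all tend to $0$ with $\xi$. ∎

**Corollary F.3.** *Let the keys be i.i.d. from a $\Lambda$-dependent law. In each of the following cases, attention with error $n^{-C}$ takes time $n^{1+o(1)}$ with probability $1-o(1)$.*

1. *We have $d=o(\log n)$, and $Q,V,\lambda$ are arbitrary.*
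2. *We have $d\le c\log n$ and $\lambda\to0$, and the entries within each row of $Q$ are independent. Every entry $X$ of $Q$ or $K$ satisfies $\Pr[|X|>T]\le\psi(T)$ for all $T$, where $\psi$ is any fixed function tending to $0$.*

*Proof.* In Case 1, the padded columns have width $0$. Every query is therefore $\xi$-sparse with $\xi=d/L$, where $d$ is the dimension before padding.

In Case 2, fix a constant $\xi\le1/4$ and choose $T$ with $\psi(T)\le\min\{\xi/2,\,e^{-(2c+2)/\xi}\}$. With probability $1-o(1)$, each column of $K$ has at most $\xi n$ entries outside $[-T,T]$, so that $w_l\le2T$ for all $l$. A given row of $Q$ has more than $\xi L$ entries outside $[-T,T]$ with probability at most $2^de^{-(2c+2)L}\le n^{-2}$. Eventually $2\lambda T^2\le\xi$. So with probability $1-o(1)$, all rows of $\lambda Q$ are $\xi$-sparse.

The algorithm finds, in time $\widetilde O(n)$, the smallest $\xi=1/i\in[1/L,\xi_0]$ with $i$ an integer for which all queries are $\xi$-sparse. If there is none, it computes attention directly. The chosen $\xi$ tends to $0$ in probability, and Theorem F.2 applies. ∎

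### F.3 Gradients and Causal Masks

**Corollary F.4.** *Absorb $\lambda$ into $Q$, and let $B\in\mathbb R^{n\times d}$ be any upstream gradient. The total time bounds of Theorem F.1 and Corollary F.3 also hold for the gradients of $\langle B,D^{-1}AV\rangle$ with respect to $V$, $Q$ and $K$. The respective entrywise errors are at most $n^{-C}\|B\|_\infty$ times $1$, $\|V\|_\infty\|K\|_\infty$ and $\|V\|_\infty\|Q\|_\infty$.*

*Under the hypotheses of Theorem F.1, causal attention also takes time $n^{2-\Omega(1)}$.*

*Proof.* Let $\Pi=D^{-1}A$ and $Z_{ij}=\Pi_{ij}\langle B_i,v_j-(\Pi V)_i\rangle$. The three gradients are $\Pi^\top B$, $ZK$ and $Z^\top Q$.

Run the algorithm with error $\epsilon=n^{-C-2}$, and let $\widetilde\Pi$ be its matrix of normalized weights. For fixed $Q$ and $K$, the algorithm is a linear circuit computing $v\mapsto\widetilde\Pi v$. Reversing its edges gives a circuit for $\widetilde\Pi^\top$ of the same size, up to $O(n)$. Expanding the inner product in $Z$ expresses the approximate gradients through $O(d^2)$ products with $\widetilde\Pi$ or $\widetilde\Pi^\top$.

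Replacing $\Pi$ by $\widetilde\Pi$ changes each row of $\Pi$ by at most $\epsilon$ in $\ell_1$, and each row of $Z$ by at most $3d\epsilon\|B\|_\infty\|V\|_\infty$. Summing over at most $n$ rows gives the stated errors.

For causal attention, split the keys into consecutive blocks of length $n'=\lceil\sqrt n\rceil$. Apply Theorem F.1 to each complete block, with constants $2c$ and $2C$. A query adds the unnormalized sums of the blocks inside its prefix and treats the remaining $O(\sqrt n)$ keys exactly. Inequality (1) adds over blocks. The time per query is $\widetilde O(n^{1-\delta/2}+\sqrt n)$. ∎

## G Lower Bounds

In this appendix, algorithms are randomized word-RAM algorithms. They read real entries rounded to $\mathrm{polylog}(n)$ bits.

OVC states that for every $\delta>0$ there is $c$ such that no bounded-error $O(N^{2-\delta})$-time algorithm detects an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^{c\log N}$. We use the following consequence. It is given by the vectors $\tilde a,\tilde b$ in the proof of [Rub18, Theorem 4.1].

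**Theorem G.1 (Rubinstein).** *Assume OVC. For every $\delta>0$ there are $c_0,\varepsilon_0>0$ such that the following problem has no $O(N^{2-\delta})$-time algorithm. Given a threshold $\theta$ and two lists of $N$ Boolean vectors of dimension at most $c_0\log N$, distinguish $\max\langle a,b\rangle\ge\theta$ from $\max\langle a,b\rangle\le\theta-\varepsilon_0\log N$.*

We first reduce the dimension while keeping a logarithmic gap.

**Lemma G.2.** *Assume OVC. For all $\delta\in(0,1)$ and $c>0$ there is $\varepsilon\in(0,1)$ such that the following problem has no $O(N^{2-\delta})$-time algorithm. Given two lists of $N$ vectors in $[-1,1]^{\lfloor c\log N\rfloor}$, with entries from a fixed finite set of rationals, distinguish $\max\langle a,b\rangle=0$ from $\max\langle a,b\rangle\le-\varepsilon\log N$.*

*Proof.* Start from Theorem G.1 with $\delta/2$. For a large constant $\ell$, split the coordinates into blocks of length $\ell^3$, padding with zeros. Choose $\ell^2$ distinct primes $p_j\in(\ell,\ell^3]$.

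View a block as an array $x\in\{0,1\}^{\ell\times\ell^2}$. Define $\chi(x)\in\mathbb Z^\ell$ by $0\le\chi(x)_i<\prod_jp_j$ and $\chi(x)_i\equiv x_{ij}\pmod{p_j}$ for all $j$. The integer $z=\langle\chi(x),\chi(x')\rangle$ has $O(\ell^2\log\ell)$ bits, and
$$\langle x,x'\rangle=\mathrm{dec}(z):=\sum_j(z\bmod p_j).$$

Enumerate all guesses $(z_\beta)$, with one such integer per block $\beta$, that satisfy $\sum_\beta\mathrm{dec}(z_\beta)\ge\theta$. There are $N^{O(c_0\log\ell/\ell)}$ guesses. For each guess, the quantity
$$-\sum_\beta\big(\langle\chi(a_\beta),\chi(b_\beta)\rangle-z_\beta\big)^2$$
is the inner product of the concatenations of $-(\chi(a_\beta),-z_\beta)^{\otimes2}$ and of $(\chi(b_\beta),1)^{\otimes2}$. These vectors have bounded integer entries and dimension $O(c_0\log N/\ell)$.

In a yes-instance, some guess and some pair give the value $0$. In a no-instance, every pair disagrees with every guess on at least $\varepsilon_0\ell^{-3}\log N$ blocks, and each such block contributes at most $-1$.

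Choose $\ell$ so that the dimension is at most $c\log N$ and there are at most $N^{\delta/3}$ guesses. Rescale the vectors and pad them with zeros. Run a hypothetical $O(N^{2-\delta})$-time algorithm on every guess, with error amplification, and accept if any run accepts. This contradicts Theorem G.1. ∎

**Theorem G.3.** *Assume OVC, and fix $\delta\in(0,1)$ and $C>0$. Call a class of key laws hard if no $O(n^{2-\delta})$-time algorithm attains error $n^{-C}$ with probability $0.9$ for every law in the class and every $Q$, even when $V=K$.*

1. *For every $c>0$ there is $\Lambda$ such that the $\Lambda$-dependent laws with $d\le c\log n$ and all marginals equal to $\mathcal N(0,1)$ form a hard class.*
2. *For every $\Lambda>1$ there is $c$ such that the $\Lambda$-dependent laws on $\{\pm1\}^d$ with $d\le c\log n$ form a hard class.*

*Proof.* From an instance of Lemma G.2, we construct queries $a\in[-1,1]^d$ and a key law, and we sample $n=\Theta(N)$ keys. Sampling to the required precision takes time $\widetilde O(N)$. With probability at least $0.98$, the value of $\max_{a,j}\langle a,k_j\rangle$ will distinguish the two cases, with a known threshold and a gap of $\Omega(\log N)$.

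This suffices. For the query $\beta a$ and $V=K$, the inner product of $a$ with the exact output is the softmax average of the scores $\langle a,k_j\rangle$. That average is within $(\log n)/\beta$ of their maximum, because the softmax distribution has entropy at most $\log n$. With high probability $\|K\|_\infty\le\log n$, so the approximation error adds only $o(1)$. For a large constant $\beta$, one attention call, with queries repeated to fill $n$ rows, therefore decides the instance.

**Proof of Part 1.** Apply Lemma G.2 in dimension $d_0=\lfloor(c/2)\log N\rfloor$. Append $d_0$ ones to each $a$, and append $d_0$ copies of $T=4+16/c$ to each $b$. Now $d=2d_0$, and every inner product has increased by $Td_0$.

For $x\in[-1,T]$, define a density with respect to $\mathcal N(0,1)$ by
$$f_x(y)=\zeta+(1-\zeta)\frac{\mathbf 1[|y-x|\le\zeta]}{\Pr[|\mathcal N(0,1)-x|\le\zeta]} .$$
As $\zeta\to0$, the mean of $e^{20|y-x|/\varepsilon}$ under this law tends to $1$, uniformly in $x$. Fix $\zeta$ so that the mean is at most $e^{1/c}$. Then $\zeta\le f_x\le F$ for a constant $F\ge1$.

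Let $\nu_b$ be the product law with coordinate densities $f_{b_l}$. Let $\bar f_l$ be the average of $f_{b_l}$ over the $N$ vectors $b$, and put $\pi=1/(2F)$. Let $\nu_0$ be the product law with coordinate densities $(1-\pi\bar f_l)/(1-\pi)\in[1/2,2]$. The key law is
$$\nu=(1-\pi)\nu_0+\frac\pi N\sum_b\nu_b .$$
Every marginal of $\nu$ is exactly $\mathcal N(0,1)$. Each component is $\Lambda$-dependent with respect to the Gaussian measure, for $\Lambda=\max\{4,F/\zeta\}$, and hence so is $\nu$.

Draw $n=\lceil10FN\rceil$ keys. We use three estimates.

- Any given component $\nu_b$ is sampled with probability at least $1-e^{-5}$.
- By Markov's inequality, a key from $\nu_b$ has $\|k-b\|_1>(\varepsilon/4)\log N$ with probability at most $e^{d/c}N^{-5}\le N^{-4}$.
- A key from $\nu_0$ has $\mathbb E\,e^{\langle a,k\rangle}\le(2\sqrt e)^d\le e^{4d_0}$. Except with probability $N^{-3}$, its score is therefore at most $4d_0+3\log N\le Td_0-\log N$.

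By a union bound, the following holds with probability at least $0.98$. In a yes-instance, the maximum score is at least $Td_0-(\varepsilon/4)\log N$. In a no-instance, it is at most $Td_0-(3\varepsilon/4)\log N$.

**Proof of Part 2.** Apply Lemma G.2 with $c=1$, and repeat each coordinate $r$ times. Put $\vartheta=(\Lambda-1)/(\Lambda+1)$. Let $\nu_b$ have independent $\pm1$ coordinates with means $\vartheta b_l$. The uniform mixture of the $\nu_b$ is $\Lambda$-dependent.

Draw $n=5N$ keys, so that any given component is sampled with probability at least $1-e^{-5}$. By Hoeffding's inequality, with probability $1-O(1/N)$ every score is within $\sqrt{6r}\log N$ of $\vartheta r$ times the corresponding original inner product. Choose the constant $r$ so that $\sqrt{6r}\le\vartheta r\varepsilon/4$. The gap is then at least $(\vartheta r\varepsilon/2)\log N$, and $d\le r\log n$. ∎
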